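# A Short Proof of the Myopic Guarantee for Revenue Management with Repeated Customer Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calmon, Ciocan and Romero study a platform that repeatedly allocates products to customers whose budgets respond to past service. Their main theorem concerns budget updates that satisfy three regularity conditions and customers whose bang-per-buck ratios vary by at most a factor $1-\gamma$. It states that the myopic policy then earns at least a $1-\gamma$ fraction of the optimal revenue. We give a short proof of this theorem that uses only linear programming duality. The proof takes the highest shadow price so far of each product and the lowest so far of each budget. Together these form a dual solution that certifies the guarantee in the current period, however ties are broken. Our argument avoids an intermediate bound in the working-paper proof, which we show to be false. Under the same assumptions, it also gives a $(1-\gamma)/L$ guarantee when customers are only required to appear once in every $L$ consecutive periods.

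*Key words:* Revenue management, Myopic policies, Linear programming duality.

## 1. Introduction

An advertising platform sells to the same customers campaign after campaign, and a customer who is served poorly may return with a smaller budget. Maximizing today's revenue can therefore reduce tomorrow's. Calmon, Ciocan and Romero (2021), henceforth CCR, model this tension as the *repeated network revenue management* problem, a dynamic program with non-convex transitions.

Their main result, Theorem 1 of their paper, limits the cost of ignoring these dynamics. Under Assumptions 1 and 2 below, the myopic policy is $(1-\gamma)$-optimal, where $\gamma$ measures how much a customer's surplus per dollar varies across products. In particular, the policy is optimal when $\gamma=0$.

CCR's argument has several stages. Augmenting paths and a budget perturbation establish a "dynamic complementary slackness" property. An induction on the horizon then settles the case $\gamma=0$. Finally, a second induction interpolates between the true dynamics and a modified system to reach general $\gamma$. This paper replaces all of these stages with one explicit dual solution.[^1]

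[^1]: Numbered references to CCR, including those in Section 5, are to the June 2020 version (INSEAD Working Paper 2020/31/TOM) and its e-companion. We have not checked the journal's e-companion.

### 1.1. Main Contributions

**A direct proof.** We prove CCR's theorem under its original assumptions, for all $\gamma$ at once (Section 4). The proof combines an elementary lemma about a single customer with a chain of three inequalities between shadow prices. It gives the bound separately in every period.

**A repaired step.** CCR's route to general $\gamma$ passes through their Proposition 7, to which we give a counterexample (Section 5). Our proof does not use that proposition, so their theorem stands as stated.

**A sharper bound with absent customers.** Under the same assumptions, if every customer appears in each window of $L$ periods, the myopic policy earns at least $(1-\gamma)/\min(L,T)$ of the optimum over $T$ periods (Section 6). This improves CCR's bounds for that model.

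## 2. Literature Review

Two streams of work bear on our argument.

**Customers who remember past service.** Adelman and Mersereau (2013) study capacity allocation when demand depends on past fill rates, and Aflaki and Popescu (2014) study retention driven by service history. The closest work is CCR, and we know of no proof of their theorem other than theirs. We take from them the model, the full-service benchmark, and the lower bound on service quality in their equation (EC.5). Our Lemma 1(b) extends the reasoning of their Lemma 3. They also use shadow prices from earlier periods in the proof of their Theorem 3, where each period's dual solution is used separately. Everything we need from CCR is proved again here.

**Lattice structure in markets with budgets.** Conitzer et al. (2022, Lemma 1 of the arXiv version) show that the coordinatewise maximum of two budget-feasible vectors of first-price pacing multipliers is budget feasible. They allocate each good as in the solution that prices it higher, and break ties consistently. Related semilattice properties appear in Finster et al. (2025) and Afiouni and Kroer (2026).

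Our Proposition 1 adapts the splicing idea of Conitzer et al. to the duals of the myopic linear programs. What we add is to splice over the whole history, with ties broken toward the latest period. That choice is what connects the resulting bound to the budget dynamics.

## 3. Model

We recall CCR's model. There are $n$ products indexed by $i$, $m$ customers indexed by $j$, and $T$ periods. In each period the platform has $s_i\ge0$ divisible units of product $i$. Customer $j$ pays $p_{ij}\ge 0$ for a unit of it and values that unit at $v_{ij}\ge p_{ij}$.

**Allocations and revenues.** Given budgets $\mathbf b\in[0,1]^m$, the feasible allocations are
$$
\mathbf X(\mathbf b)=\Big\{\mathbf x\ge 0:\ \sum_i p_{ij}x_{ij}\le b_j\ \ \forall j,\quad \sum_j x_{ij}\le s_i\ \ \forall i\Big\}.
$$
An allocation earns $R(\mathbf x)=\sum_{i,j}p_{ij}x_{ij}$, and the largest one-period revenue is
$$
\mathrm{MY}(\mathbf b)=\max\{R(\mathbf x):\mathbf x\in\mathbf X(\mathbf b)\}. \tag{1}
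$$

**Budget dynamics.** In period $t$ the platform chooses $\mathbf x_t\in\mathbf X(\mathbf b_t)$. Customer $j$ obtains utility $U_{j,t}=\sum_i(v_{ij}-p_{ij})x_{ij,t}$. Let $U^*_{j,t}$ be the largest utility she could obtain from an allocation in $\mathbf X(\mathbf b_t)$. Her *service quality* is $q_{j,t}=U_{j,t}/U^*_{j,t}\in[0,1]$, with $q_{j,t}=1$ when $U^*_{j,t}=0$.[^2] Her next budget is
$$
b_{j,t+1}=\phi_j(b_{j,t},q_{j,t}),\qquad\text{where } \phi_j:[0,1]^2\to[0,1].
$$

[^2]: CCR use this convention when the budget is zero. If $U^*_{j,t}=0$ at a positive budget, their ratio is undefined. In that case our proof works with any value in $[0,1]$ that is at least the fraction of the budget spent.

**The myopic policy.** Let $J_T^*(\mathbf b_1)$ be the largest total revenue $\sum_{t=1}^T R(\mathbf x_t)$ attainable from the initial budgets $\mathbf b_1$. The myopic policy chooses an optimal solution of (1) at $\mathbf b_t$ in every period, with ties broken arbitrarily. Its total revenue is $J_T^{MY}(\mathbf b_1)$.

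From now on $\mathbf x_t$, $\mathbf b_t$ and $q_{j,t}$ refer to the myopic policy. We write $r_{j,t}=\sum_i p_{ij}x_{ij,t}$ for the spend of customer $j$, and call her *exhausted* in period $t$ if $r_{j,t}=b_{j,t}$.

## 4. The Parametric Guarantee for the Myopic Policy

Define $\phi_j^0(b,q)=b$ and $\phi_j^k(b,q)=\phi_j(\phi_j^{k-1}(b,q),q)$, the budget after $k$ periods at constant quality $q$. The following are CCR's two assumptions.

**Assumption 1.** *For every customer $j$:*

*(i) $\phi_j$ is non-decreasing in each argument;*

*(ii) $\phi_j(b,q)\ge\min\{b,q\}$ for all $b,q\in[0,1]$;*

*(iii) $\phi_j^k(b,q)\ge q\,\phi_j^k(b,1)$ for all $b,q\in[0,1]$ and $k\ge1$.*

**Assumption 2.** *There is a $\gamma\in[0,1]$ with the following property. Each customer $j$ has a set $A_j$ of positively priced products, outside which $v_{ij}=p_{ij}=0$, and*
$$
\min_{i\in A_j}\Big(\frac{v_{ij}}{p_{ij}}-1\Big)\ \ge\ (1-\gamma)\max_{i\in A_j}\Big(\frac{v_{ij}}{p_{ij}}-1\Big).
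$$

### 4.1. The Worst-Case Guarantee

Let $u_{j,t}=\phi_j^{t-1}(b_{j,1},1)$ be the budget that customer $j$ would have in period $t$ after uninterrupted full service.

**Theorem 1.** *Under Assumptions 1 and 2, for every horizon $T$ and all initial budgets $\mathbf b_1$, the myopic policy satisfies $R(\mathbf x_t)\ge(1-\gamma)\,\mathrm{MY}(\mathbf u_t)$ in every period $t$. Consequently,*
$$
J_T^{MY}(\mathbf b_1)\ \ge\ (1-\gamma)\,J_T^*(\mathbf b_1).
$$

The proof bounds $\mathrm{MY}(\mathbf u_t)$ by a sum with one term per customer. Each term is an average of her full-service budget and her spend in one period up to $t$. Her current spend turns out to cover a $1-\gamma$ fraction of that average.

### 4.2. Proof of the Guarantee

Write $\theta=1-\gamma$. We begin with the dynamics of one customer.

**Lemma 1.** *Under Assumptions 1 and 2, fix a customer $j$ and periods $\sigma\le t$.*

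*(a) If $j$ is exhausted in all of the periods $1,\dots,t$, then $r_{j,t}\ge\theta u_{j,t}$.*

*(b) If $j$ is exhausted in all of the periods $\sigma+1,\dots,t$, then $r_{j,t}\ge\theta r_{j,\sigma}$.*

*Proof.* Let $\beta\ge0$ be the maximum in Assumption 2, or zero if $A_j$ is empty. Then $\theta\beta p_{ij}\le v_{ij}-p_{ij}\le\beta p_{ij}$ for all $i$. So in any period $k$ we have $U_{j,k}\ge\theta\beta r_{j,k}$ and $U^*_{j,k}\le\beta b_{j,k}$. Hence $q_{j,k}\ge\theta r_{j,k}/b_{j,k}$ if $U^*_{j,k}>0$, and $q_{j,k}=1$ otherwise. Since $r_{j,k}\le b_{j,k}\le1$,
$$
q_{j,k}\ge\theta r_{j,k}\ \text{ always},\qquad q_{j,k}\ge\theta\ \text{ if $j$ is exhausted in period $k$}.
$$
For (a), Assumptions 1(i) and 1(iii) now give
$$
r_{j,t}=b_{j,t}\ge\phi_j^{t-1}(b_{j,1},\theta)\ge\theta u_{j,t}.
$$
Part (b) is trivial if $\sigma=t$. Otherwise, repeated use of Assumption 1(ii) gives
$$
r_{j,t}=b_{j,t}\ge\min\{b_{j,\sigma},\,q_{j,\sigma},\dots,q_{j,t-1}\}\ge\min\{r_{j,\sigma},\,\theta r_{j,\sigma},\,\theta\}=\theta r_{j,\sigma}.\qquad\square
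$$

Next we use linear programming duality (Bertsimas and Tsitsiklis 1997, Chapter 4). Problem (1) is feasible and bounded, and its dual is
$$
\min_{\boldsymbol\lambda,\boldsymbol\mu\ge0}\ \sum_i s_i\lambda_i+\sum_j b_j\mu_j\qquad\text{s.t.}\quad\lambda_i\ge p_{ij}(1-\mu_j)\quad\forall i,j. \tag{2}
$$
The constraints of (2) do not depend on the budgets. For each period $k$, fix an optimal solution $(\boldsymbol\lambda_k,\boldsymbol\mu_k)$ of (2) at $\mathbf b_k$. We may take $\mu_{j,k}\le1$, because truncating at $1$ preserves feasibility and does not raise the objective. Complementary slackness states that
$$
\begin{aligned}
x_{ij,k}>0&\ \Longrightarrow\ \lambda_{i,k}=p_{ij}(1-\mu_{j,k}), &&\text{(3a)}\\
\lambda_{i,k}>0&\ \Longrightarrow\ \textstyle\sum_j x_{ij,k}=s_i, &&\text{(3b)}\\
\mu_{j,k}>0&\ \Longrightarrow\ j\text{ is exhausted in period }k. &&\text{(3c)}
\end{aligned}
$$

The next proposition makes no use of the dynamics. It holds for optimal solutions at any sequence of budgets.

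**Proposition 1.** *Fix $t$. Let $\mu_j=\min_{k\le t}\mu_{j,k}$, and let $\sigma_j$ be the latest period $k\le t$ attaining this minimum. Then for every $\mathbf c\in[0,1]^m$,*
$$
\mathrm{MY}(\mathbf c)\ \le\ \sum_j\big[\mu_j c_j+(1-\mu_j)\,r_{j,\sigma_j}\big].
$$

*Proof.* Let $\lambda_i=\max_{k\le t}\lambda_{i,k}$, and let $\tau_i$ be the latest period $k\le t$ attaining this maximum. For all $i$ and $j$,
$$
\lambda_i\ \ge\ \lambda_{i,\sigma_j}\ \ge\ p_{ij}(1-\mu_j)\ \ge\ p_{ij}(1-\mu_{j,\tau_i}), \tag{4}
$$
where the middle inequality is dual feasibility in period $\sigma_j$. Thus $(\boldsymbol\lambda,\boldsymbol\mu)$ is feasible in (2), and weak duality gives
$$
\mathrm{MY}(\mathbf c)\le\sum_j\mu_jc_j+\sum_i s_i\lambda_i .
$$

If $x_{ij,\tau_i}>0$, the two ends of (4) are equal by (3a), so equality holds throughout. If also $p_{ij}>0$, then $\tau_i=\sigma_j$. Indeed, both were chosen as latest periods, so the first equality in (4) gives $\sigma_j\le\tau_i$ and the last gives $\tau_i\le\sigma_j$. Using (3b) and then these two facts,
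$$
\sum_i s_i\lambda_i=\sum_{i,j}\lambda_i\,x_{ij,\tau_i}=\sum_j(1-\mu_j)\sum_i p_{ij}x_{ij,\tau_i}\le\sum_j(1-\mu_j)\,r_{j,\sigma_j}.\qquad\square
$$

*Proof of Theorem 1.* Fix $t$, and take $\mu_j$ and $\sigma_j$ from Proposition 1.

- If $\mu_j>0$, then $\mu_{j,k}>0$ for all $k\le t$. By (3c) and Lemma 1(a), $\theta u_{j,t}\le r_{j,t}$.
- For every $j$, we have $\mu_{j,k}>\mu_j\ge0$ whenever $\sigma_j<k\le t$. By (3c) and Lemma 1(b), $\theta r_{j,\sigma_j}\le r_{j,t}$.

Proposition 1 with $\mathbf c=\mathbf u_t$ therefore gives
$$
\theta\,\mathrm{MY}(\mathbf u_t)\le\sum_j\big[\mu_j r_{j,t}+(1-\mu_j)r_{j,t}\big]=R(\mathbf x_t).
$$
Service quality never exceeds $1$, so by Assumption 1(i) the period-$t$ budgets under any policy are at most $\mathbf u_t$. Hence $J_T^*(\mathbf b_1)\le\sum_{t=1}^T\mathrm{MY}(\mathbf u_t)$, and summing over $t$ completes the proof. $\square$

Taking $\gamma=0$ recovers both parts of CCR's Theorem 2 on the optimality of the myopic policy. Their Proposition 3 shows that the factor $1-\gamma$ cannot be improved.

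## 5. An Instance Where the Earlier Intermediate Bound Fails

CCR compare the myopic policy with a system in which every customer always receives quality $1-\gamma$. Their Proposition 7 asserts that, under Assumptions 1 and 2,
$$
J_T^{MY}(\mathbf b_1)\ \ge\ \sum_{t=1}^T\mathrm{MY}\Big(\big(\phi_j^{t-1}(b_{j,1},1-\gamma)\big)_{j}\Big). \tag{5}
$$
The following instance violates (5).

**Example 1.** There are two periods, two products in unit supply, and three customers. Each customer has initial budget $1$ and update $\phi_j(b,q)=q$. The pairs $(p_{ij},v_{ij})$ are:

| | Customer 1 | Customer 2 | Customer 3 |
|---|---|---|---|
| Product 1 | $(1,3)$ | $(3/4,\,2)$ | $(0,0)$ |
| Product 2 | $(1,4)$ | $(0,0)$ | $(1,2)$ |

Assumptions 1 and 2 hold with $\gamma=1/3$. The unique myopic allocation in period 1 gives product 1 to customer 1 and product 2 to customer 3, and earns $2$. The resulting qualities, and hence the next budgets, are $(2/3,0,1)$. Period 2 then earns $5/3$.

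On the right side of (5), the period-2 budgets are $(2/3,2/3,2/3)$. Give customer 1 a third of each product, customer 2 the rest of product 1, and customer 3 the rest of product 2. This is feasible and earns $2/3+1/2+2/3=11/6>5/3$, so (5) fails.

The step that breaks is the last equality in CCR's (EC.8). It rests on their Corollary 2, whose proof is omitted. Our proof makes no comparison with this constant-quality system.

## 6. Extension to Uncertain Customer Arrivals

In Section 6.1 of CCR, each customer is present only in an exogenous set of periods, which we call her *visits*. An absent customer receives nothing and keeps her budget. The optimal policy may know all visits in advance.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and that each customer visits at least once in every $L$ consecutive periods of the horizon. Then*
$$
J_T^{MY}(\mathbf b_1)\ \ge\ \frac{1-\gamma}{\min(L,T)}\,J_T^*(\mathbf b_1).
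$$

The proof is in the Appendix. The visiting condition is vacuous for $L>T$, so the factor $(1-\gamma)/T$ holds for arbitrary visits.

CCR's Theorems 3–5 treat only $\gamma=0$. They give the factor $1/T$ for arbitrary visits. Under the visiting condition, they give $1/\min(L+1,T)$ for one product and $1/\min(L+1/\bar\alpha,T)$ for several, where $\bar\alpha=\min_{j,b}\phi_j(b,1)$. Theorem 2 implies all three bounds. Their Proposition 6, applied with $T=L$, shows that the factor $1/L$ cannot be improved when $\gamma=0$.

## 7. Conclusions

Under CCR's assumptions, the myopic policy produces its own performance certificate. The running extremes of its shadow prices form a feasible dual solution, and complementary slackness ties the value of that solution to current revenue. The allocation problem enters only through Proposition 1, which holds for any sequence of budgets. This separation is why the same argument covers absent customers.

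## References

Adelman D, Mersereau AJ (2013) Dynamic capacity allocation to customers who remember past service. *Management Science* 59(3):592–612.

Afiouni S, Kroer C (2026) Pacing equilibria in abstract mechanisms. arXiv:2609.27285.

Aflaki S, Popescu I (2014) Managing retention in service relationships. *Management Science* 60(2):415–433.

Bertsimas D, Tsitsiklis JN (1997) *Introduction to Linear Optimization* (Athena Scientific).

Calmon AP, Ciocan FD, Romero G (2021) Revenue management with repeated customer interactions. *Management Science* 67(5):2944–2963. Working-paper version: INSEAD 2020/31/TOM, June 2020.

Conitzer V, Kroer C, Panigrahi D, Schrijvers O, Stier-Moses NE, Sodomka E, Wilkens CA (2022) Pacing equilibrium in first price auction markets. *Management Science* 68(12):8515–8535. arXiv:1811.07166.

Finster S, Goldberg PW, Lock E (2025) Competitive and revenue-optimal pricing with budgets. arXiv:2310.03692.

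## Appendix. Proof of Theorem 2

In each period the myopic policy solves (1) with the budgets of absent customers replaced by zero. Proposition 1 applies to this sequence of linear programs. Lemma 1 concerns a single customer, so it applies with her successive visits in place of periods.

Fix $t$. Let $\hat r_{j,t}$ be the spend of customer $j$ at her latest visit in $1,\dots,t$, or zero if there is none. Set $c_j=\phi_j^h(b_{j,1},1)$ if $j$ is present in period $t$ and has made $h$ earlier visits, and set $c_j=0$ if she is absent. By Assumption 1(i), no policy earns more than $\mathrm{MY}(\mathbf c)$ in period $t$. Take $\mu_j$ and $\sigma_j$ from Proposition 1.

- If $\mu_j>0$, then $j$ is exhausted at all her visits up to $t$. Hence $\theta c_j\le\hat r_{j,t}$. This follows from Lemma 1(a) if she is present in period $t$, and is trivial otherwise.
- Every $j$ is exhausted at all her visits in $\sigma_j+1,\dots,t$. Hence $\theta r_{j,\sigma_j}\le\hat r_{j,t}$. This follows from Lemma 1(b) if $\sigma_j$ is a visit, and from $r_{j,\sigma_j}=0$ otherwise.

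Proposition 1 now gives $\theta\,\mathrm{MY}(\mathbf c)\le\sum_j\hat r_{j,t}$. Any one visit is its customer's latest for at most $\min(L,T)$ values of $t$. Summing over $t$ yields
$$
\theta J_T^*(\mathbf b_1)\le\sum_{t=1}^T\sum_j\hat r_{j,t}\le\min(L,T)\,J_T^{MY}(\mathbf b_1).\qquad\square
$$
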